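# A short proof for cautious label ranking with label-wise costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider label ranking when the cost of giving a rank to a label is only known to lie in a set. Destercke, Masson and Poss introduced a bilinear assignment problem whose negative value certifies that one label precedes another in every undominated ranking. Their test misses no preference when costs are precise and its reference ranking is optimal. It runs in polynomial time when the costs of the different labels vary independently in explicitly given rational polytopes. We give a short, self-contained proof of these results. It keeps the elementary ingredients of the original proof, but needs no auxiliary program, polyhedral description or case analysis. It also shows that one of the two alternatives in their filtering constraint can be deleted, which can give a strictly more informative test.

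**Keywords.** Label ranking, imprecise probabilities, maximality, assignment problem

## 1. Introduction

A label ranker maps each instance to an ordering of a finite set of labels. When the data support only some of the pairwise comparisons, it is reasonable to predict those and abstain on the others. This has been done by thresholding pairwise scores [4], by combining sets of plausible ranks through constraint satisfaction [2], and by using an imprecise Plackett–Luce model [1].

Destercke, Masson and Poss [5] start from the label-wise decomposition of Cheng and Hüllermeier [3] and attach to each label a set of distributions over its rank. This gives an assignment problem with uncertain costs. Their main theorem, stated in three parts [5, Props. 3–5], provides an outer approximation of the undominated rankings of this problem. The approximation can be computed in polynomial time for explicitly given rational polytopes of distributions. It recovers every valid preference when the distributions are precise and the reference ranking is optimal. We know of no proof other than the one in the five appendices of [5].

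In this paper, we give a shorter proof of the whole theorem. Validity and exactness become the two directions of one comparison, between the rankings that make the test fail and the undominated rankings that contradict the preference. The computational part follows from describing the filter by a single precise cost matrix.

Swapping two labels and minimising row by row are both ideas of [5], and our contribution is the shorter route from them to the theorem. Replacing an uncertainty set by one matrix of extreme coefficients is an older device, found in Soyster [8] and, for combinatorial problems with interval costs, in Yaman, Karaşan and Pınar [10].

Section 2 fixes the notation. Section 3 states the theorem and a variant, whose proofs are in the appendices. Section 4 compares the argument with the original one.

## 2. Problem setting

Let $K=\{1,\dots,k\}$, with $k\ge2$, index both the labels $\lambda_1,\dots,\lambda_k$ and the ranks. A *ranking* is a permutation $\sigma$ of $K$, where $\sigma(i)$ is the rank of $\lambda_i$. Its cost under a real $k\times k$ matrix $c$ is

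$$c(\sigma)=\sum_{i\in K}c_{i\sigma(i)}.$$

The matrix $c$ lies in a nonempty compact set $\mathcal C$. We call $\mathcal C$ *label-wise* if $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_k$, where $\mathcal C_i$ is the set of possible values of row $c_i$. This is the situation of [5], where

$$c_{ij}=\sum_{\ell\in K}D(j,\ell)\,p_{i\ell}\tag{1}$$

for a loss $D$ between ranks, and each distribution $p_i$ ranges over its own polytope $\mathcal P_i$.

A ranking $\sigma$ *dominates* $\tau$ if $c(\sigma)<c(\tau)$ for all $c\in\mathcal C$, as in the maximality criterion [9]. The undominated rankings form the Pareto set $\mathcal Y$. This set is nonempty, since it contains every ranking that is optimal for some $c\in\mathcal C$. The preferences we wish to find are

$$\mathcal I=\{(a,b)\in K^2\mid \sigma(a)<\sigma(b)\text{ for all }\sigma\in\mathcal Y\}.$$

**Example 1.** Take $k=3$, $D(j,\ell)=|j-\ell|$, $p_1=(\frac12,0,\frac12)$, $p_2=(0,t,1-t)$ with $t\in[0,1]$, and $p_3=(0,\frac12,\frac12)$. Equation (1) gives

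$$c=\begin{pmatrix}1&1&1\\2-t&1-t&t\\3/2&1/2&1/2\end{pmatrix}.$$

The six rankings have the following costs.

| Ranking | Cost |
|---|---|
| $\lambda_1\succ\lambda_2\succ\lambda_3$ | $5/2-t$ |
| $\lambda_1\succ\lambda_3\succ\lambda_2$ | $3/2+t$ |
| $\lambda_3\succ\lambda_1\succ\lambda_2$ | $5/2+t$ |
| each ranking with $\lambda_2$ before $\lambda_1$ | $7/2-t$ |

The first two are optimal at $t=1$ and $t=0$ respectively, and every other ranking is dominated by one of them. They therefore form $\mathcal Y$, and $\mathcal I=\{(1,2),(1,3)\}$.

## 3. Cautious inference from a reference ranking

Fix a reference ranking $\pi$, and let $N$ be the set of rankings that $\pi$ does not dominate. Fix also two distinct labels $a,b\in K$, and write $\bar\sigma$ for the ranking obtained from $\sigma$ by swapping their ranks. If $\sigma(a)=j$ and $\sigma(b)=\ell$, then

$$c(\sigma)-c(\bar\sigma)=c_{aj}+c_{b\ell}-c_{a\ell}-c_{bj}.\tag{2}$$

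The bilinear problem $(Dom^a_b)$ of [5] has (2) as its objective. Written with permutations in place of assignment matrices, and $\pi$ in place of $y^*$, it reads

$$w(a,b)=\max\big\{c(\sigma)-c(\bar\sigma)\ \big|\ c\in\mathcal C,\ \ \sigma(a)<\sigma(b),\ \ (\sigma\in N\text{ or }\bar\sigma\in N)\big\}.\tag{3}$$

The maximum exists because $\mathcal C$ is compact and one of $\pi,\bar\pi$ is feasible. We call the last constraint the *filter*.

As in [5], we define a matrix $c^*$ and, for distinct ranks $j,\ell$, two numbers:

$$\begin{aligned}
c^*_{ij}&=\min_{c\in\mathcal C}\,(c_{ij}-c_{i\pi(i)}),\\
v(j,\ell)&=\min\{c^*(\sigma)\mid\sigma(a)=j,\ \sigma(b)=\ell\},\\
d(j,\ell)&=\max_{c\in\mathcal C}\,(c_{aj}+c_{b\ell}-c_{a\ell}-c_{bj}).
\end{aligned}$$

We can now state the main theorem. Parts (i), (ii) and (iii) are Propositions 3, 4 and 5 of [5], where $\mathcal C$ is always a polytope and $\pi\in\mathcal Y$. The proof is in Appendix A.

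**Proposition 1.** *Let $\mathcal C$ be nonempty and compact, let $\pi$ be a ranking, and let $a\ne b$.*

*(i) If $w(a,b)<0$, then $(a,b)\in\mathcal I$.*

*(ii) If $\mathcal C$ is a singleton and $\pi\in\mathcal Y$, the converse of (i) holds.*

*(iii) If $\mathcal C$ is label-wise, then*

$$w(a,b)=\max\big\{d(j,\ell)\ \big|\ j<\ell,\ \ (v(j,\ell)\le0\text{ or }v(\ell,j)\le0)\big\}.\tag{4}$$

*(iv) If $\mathcal C$ is label-wise and each $\mathcal C_i$ is given as a rational linear image of a polytope described by rational linear inequalities, then $w(a,b)$ can be computed in polynomial time.*

By (i), every ranking of $\mathcal Y$ respects all the pairs with $w(a,b)<0$. These pairs therefore generate a strict partial order whose linear extensions include $\mathcal Y$, which is the outer approximation sought. The inequality must be strict: if $\mathcal C=\{0\}$, then $w(a,b)=0$ and $\mathcal I$ is empty.

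**Example 2.** In Example 1, take $a=1$, $b=2$, and let $\pi$ be $\lambda_1\succ\lambda_2\succ\lambda_3$. Then

$$c^*=\begin{pmatrix}0&0&0\\1&0&-1\\1&0&0\end{pmatrix},$$

which gives the following values.

| $(j,\ell)$ | $v(j,\ell)$ | $v(\ell,j)$ | $d(j,\ell)$ |
|---|---|---|---|
| $(1,2)$ | $0$ | $1$ | $-1$ |
| $(1,3)$ | $-1$ | $1$ | $0$ |
| $(2,3)$ | $0$ | $1$ | $1$ |

Hence $w(1,2)=1$, and the test abstains although $(1,2)\in\mathcal I$.

This abstention can be avoided, because the proof of (i) uses only one alternative of the filter. Let $u(a,b)$ be the value of (3) when the filter is replaced by $\bar\sigma\in N$, with $\max\emptyset=-\infty$. Let $z(a,b)$ be its value when the filter is removed. The next result is proved in Appendix B. Its claims about $z$ recover the two remaining propositions of the original paper [5, Props. 1 and 2].

**Proposition 2.** *Let $\mathcal C$ be nonempty and compact, let $\pi$ be a ranking, and let $a\ne b$. Then $u(a,b)\le w(a,b)\le z(a,b)$, and $u(a,b)<0$ implies $(a,b)\in\mathcal I$. If $\mathcal C$ is label-wise, then*

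$$u(a,b)=\max\{d(j,\ell)\mid j<\ell,\ v(\ell,j)\le0\},\qquad z(a,b)=\max_{j<\ell}d(j,\ell).$$

In Example 2, $v(\ell,j)>0$ whenever $j<\ell$. Thus $u(1,2)=-\infty$, and the one-sided filter finds the preference that $w$ misses.

## 4. Comparison with the original proof

The proof in [5] first treats the unfiltered value $z$ and then adapts the results to $w$. Ours treats $w$ directly, with three savings.

- **Validity and exactness.** The original uses three arguments: a computation for the unfiltered problem, its adaptation to the filter, and a proof by contradiction with two cases [5, Apps. A, C, D]. Here both properties are read from one description of the inequality $w(a,b)\ge0$.
- **Reduction to pairs of ranks.** The original projects the assignment matrices onto two rows and describes the result by partial-sum inequalities [5, App. B]. Here Equation (2) suffices.
- **The filter.** The original introduces a second bilinear program for each pair of ranks and proves that it has the same value as an assignment problem [5, App. E]. We keep only the row-wise minimisation inside that argument, its step (E.1), and use it to identify the set $N$ itself.

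Two small repairs that the original argument needs also become unnecessary. Its Appendix C is worded for the case where a ranking and its swap both lie in $N$, although the swap of a Pareto ranking may lie outside $N$, as $\bar\pi$ does in Example 2. Its system (B.1)–(B.3) also admits solutions in which the two labels share a rank.

Parts (i)–(iii) of our proof use no outside result. Part (iv) uses only that linear programs [6] and linear assignment problems [7] with rational data are solvable in polynomial time.

## 5. Conclusion

Validity of the test of [5] holds for any nonempty compact set of costs and any reference ranking. Exactness for precise costs and an optimal reference is the same comparison read backwards. Independence between labels enters the proof once, to turn the filter into a bound on a precise assignment cost. The one-sided filter is valid under the same assumptions and needs no additional computation. We have not examined how often it improves predictions on real data.

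## Appendix A. Proof of Proposition 1

*Proof.* Call a ranking $\tau$ *inverted* if $\tau(b)<\tau(a)$. By definition, $(a,b)\notin\mathcal I$ if and only if some inverted ranking lies in $\mathcal Y$. Putting $\tau=\bar\sigma$ in (3), we have $w(a,b)\ge0$ if and only if some inverted ranking $\tau$ satisfies

$$\bar\tau\text{ does not dominate }\tau,\qquad\text{and}\qquad\{\tau,\bar\tau\}\cap N\ne\emptyset.\tag{A.1}$$

(i) Every $\tau\in\mathcal Y$ satisfies (A.1), since neither $\bar\tau$ nor $\pi$ dominates it.

(ii) Conversely, if $\mathcal C=\{c\}$, then (A.1) says that

$$c(\tau)=\min\{c(\tau),c(\bar\tau)\}\le c(\pi).$$

As $\pi\in\mathcal Y$ has minimum cost, so does $\tau$. Thus every $\tau$ satisfying (A.1) lies in $\mathcal Y$.

(iii) The rows of $c$ vary independently, so every ranking $\sigma$ satisfies

$$\min_{c\in\mathcal C}\big(c(\sigma)-c(\pi)\big)=\sum_{i\in K}\min_{c_i\in\mathcal C_i}\big(c_{i\sigma(i)}-c_{i\pi(i)}\big)=c^*(\sigma).$$

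Hence $N=\{\sigma\mid c^*(\sigma)\le0\}$, and therefore

$$v(j,\ell)\le0\iff\text{some ranking in }N\text{ gives }(a,b)\text{ the ranks }(j,\ell).\tag{A.2}$$

The pairs $(\sigma(a),\sigma(b))$ with $\sigma$ feasible in (3) are thus exactly the pairs $(j,\ell)$ allowed in (4). For each such $\sigma$, the maximum of the objective over $c$ is $d(j,\ell)$, by (2). This proves (4).

(iv) Each of the $O(k^2)$ numbers $c^*_{ij}$ and $d(j,\ell)$ is the value of a rational linear program of polynomial size. Each of the $O(k^2)$ numbers $v(j,\ell)$ is $c^*_{aj}+c^*_{b\ell}$ plus the value of an assignment problem on the other $k-2$ labels and ranks. All of these are computable in polynomial time [6, 7], hence so is (4). ∎

## Appendix B. Proof of Proposition 2

*Proof.* The feasible sets defining $u$, $w$ and $z$ are nested, which gives the inequalities. If $(a,b)\notin\mathcal I$, take an inverted $\tau\in\mathcal Y$. Since $\tau\in N$, the ranking $\bar\tau$ is feasible for $u$. Since $\bar\tau$ does not dominate $\tau$, we get $u(a,b)\ge0$.

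Now let $\mathcal C$ be label-wise and $j<\ell$. By (A.2), some ranking feasible for $u$ gives $(a,b)$ the ranks $(j,\ell)$ if and only if $v(\ell,j)\le0$. For $z$, such a feasible ranking always exists. Both formulas follow from (2). ∎
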